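\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\wh}{\mathcal{WH}_\beta}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\thit}{t_{\mathrm{hit}}}

\title[Worst-case bounds for a random walk on feasible bases]{Worst-case bounds for the random walk on a polytope related to the Hamilton cycle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One can search for a Hamilton cycle in a digraph on $n$ nodes by a random walk on the feasible bases of a polytope that comes from a Markov decision process with discount factor $\beta$. The method relies on rapid mixing and on a large proportion of quasi-Hamiltonian bases. We determine how badly these two properties can fail when $1-n^{-4}\le\beta<1$. With absolute constants $K$ and $d_0$, and with times measured from the worst starting basis, we prove three results. (1) For Hamiltonian digraphs with more than $n$ and at most $dn$ arcs, the inverse of the proportion, the mixing time and the expected search time are at most $(Kd)^n$. (2) For $d_0\le d\le n/\log_2n$, all three bounds are best possible up to the value of $K$. The two time bounds are attained by a digraph with only two cycle covers, for which all but a fraction $2^{-n}$ of the feasible bases are quasi-Hamiltonian. (3) The expected search time can be exponential when all in- and out-degrees are two.
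\end{abstract}

\maketitle

\section{Introduction}

The \emph{Hamilton Cycle Problem} (HCP) asks whether a given digraph $G$ has a directed cycle through all of its nodes. The problem is NP-complete. If $G$ has $n$ nodes and $dn$ arcs, it can be solved by trying the at most $d^n$ ways of choosing one outgoing arc at every node, and this is a natural benchmark for any search method.

Filar and Krass~\cite{FK} embedded the HCP in a Markov decision process. Working with a discount factor $\beta\in(0,1)$, Feinberg~\cite{Fe} obtained a polytope that has an extreme point for every Hamilton cycle. Eshragh, Filar and Haythorpe~\cite{EFH} rescaled it and tightened it by so-called wedge constraints, which gives the polytope $\wh(G)$. Eshragh and Filar~\cite{EF} suggested searching these polytopes by a random walk, and proved that the search terminates with probability one on Hamiltonian inputs. The walk can stop at any \emph{quasi-Hamiltonian} basis, where following the largest variables traces out a Hamilton cycle. Eshragh, Filar, Kalinowski and Mohammadian~\cite{EFKM} showed that without the wedge constraints, Hamiltonian bases are exponentially rare for random digraphs. They conjectured that with these constraints, the proportion of quasi-Hamiltonian bases is at least inverse polynomial for a random digraph with a planted Hamilton cycle.

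Kalinowski and Mohammadian~\cite{KM} described the feasible bases of $\wh(G)$ for arbitrary $G$ and $\beta$ close to $1$. In particular, every feasible basis contains a cycle cover whose variables are close to $1$, while all other variables are close to $0$. They present this as a step towards two properties on which the method depends: that many feasible bases are quasi-Hamiltonian, and that the walk mixes well. We are not aware of earlier worst-case bounds for either property.

There is some reason to hope for good mixing. The polytope $\wh(G)$ lies close to a bipartite perfect matching polytope, and the graphs of perfect matching polytopes have edge expansion at least one (see Mihail~\cite{Mi} and Kaibel~\cite{Ka}). Polytopes with exponentially small expansion are known, for instance the half-integral ones of Cardinal and Pournin~\cite{CP}, but these are built for the purpose, and the construction says nothing about $\wh(G)$.

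In this paper we determine how far the two properties hold for general digraphs. All results are for $1-n^{-4}\le\beta<1$, they apply to extreme points as well as to feasible bases, and times refer to the worst starting point. Section~\ref{sec:notation} contains the definitions. In Section~\ref{sec:general} we prove that for Hamiltonian digraphs with more than $n$ and at most $dn$ arcs, the inverse proportion of quasi-Hamiltonian bases, the mixing time and the expected search time are at most $(Kd)^n$. In Section~\ref{sec:examples} we prove matching lower bounds $(cd)^n$ for $d_0\le d\le n/\log_2n$. Here $K$, $c$ and $d_0$ are absolute constants. So in this range the worst case of the walk equals the benchmark $d^n$ up to a factor $e^{O(n)}$, and over all Hamiltonian digraphs each of the three quantities has worst case $n^{(1+o(1))n}$. The walk can be this slow even when almost all feasible bases are quasi-Hamiltonian. Finally, we show that the search time is at least $(3/2)^{n/2-O(\sqrt n)}$ on a directed M\"obius ladder, where all in- and out-degrees are two. Our examples are not random, and they do not decide the conjecture from~\cite{EFKM}.

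\section{Notation and background}\label{sec:notation}

Throughout, $G=(V,E)$ is a Hamiltonian digraph without loops or parallel arcs, with $V=\{1,\dots,n\}$, $n\ge5$ and $|E|>n$. We assume
\[\beta=1-\delta,\qquad 0<\delta\le n^{-4},\]
and put $u=\beta-\beta^{n-1}$. This covers the limit $\beta\to1$ studied in~\cite{KM} and, for large $n$, the exponentially small values of $\delta$ in the conjecture from~\cite{EFKM}. For $x\in\mathbb R^E$, let $\Phi(i)=\sum_jx_{ji}$ and $\Psi(i)=\sum_jx_{ij}$ be the inflow and the outflow of node $i$. After elementary row operations, the system defining $P=\wh(G)$ in~\cite{KM} reads
\begin{align}
&\Psi(1)=1,\quad \Phi(1)=\beta^{n-1},\label{eq:root}\\
&\Psi(i)=\beta\Phi(i)=\beta^{n-1}+y_i&&(2\le i\le n),\label{eq:flow}\\
&0\le y_i\le u,\quad x_a\ge0&&(2\le i\le n,\ a\in E).\label{eq:bounds}
\end{align}
Thus $y$ prescribes all inflows and outflows. The \emph{demand} of an arc $(i,j)$ is $b(i,j)=\Phi(j)-\Psi(i)$, regarded as a function of $y$. By~\eqref{eq:flow},
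\begin{equation}\label{eq:demand}
b(i,j)=y_j-y_i+\delta\Phi(j)\qquad\text{for }i,j\ne1.
\end{equation}
A \emph{cycle cover} is the arc set of a spanning collection of node-disjoint directed cycles, and $m(G)$ is the number of cycle covers. The demands of the arcs in a cycle cover add up to $\sum_i\Phi(i)-\sum_i\Psi(i)$. This sum vanishes if and only if
\begin{equation}\label{eq:sum}
\sum_{i=2}^ny_i=\theta u,\qquad\text{where }\theta=\frac1u\sum_{j=1}^{n-1}(\beta^j-\beta^{n-1}).
\end{equation}
In particular, \eqref{eq:sum} holds on $P$. The numbers $u/\delta$ and $\theta u/\delta$ are sums of $n-2$ and $\binom{n-1}2$ powers of $\beta$, respectively, each at least $\beta^{n-1}\ge1-n^{-3}$. Hence, whenever $0\le y_i\le u$ for all $i$,
\begin{equation}\label{eq:estimates}
1-n^{-3}\le\Phi(i),\Psi(i)\le1,\qquad u>(n-3)\delta,\qquad n/2-1\le\theta\le n/2.
\end{equation}

Following~\cite{KM}, we split every node $i$ into $v_i$ and $w_i$. Let $H$ be the bipartite graph in which the arc $(i,j)$ becomes the edge $w_iv_j$. The cycle covers of $G$ are the perfect matchings of $H$. For $A\subseteq E$ we write $\chi_A$ for the incidence vector, with all $y$-coordinates zero. A variable is \emph{interior} at a point of $P$ if it is not at one of its bounds. We will use two observations repeatedly.
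\begin{enumerate}[(O1)]
\item Alternately adding and subtracting a number along a cycle of $H$ changes no inflow or outflow.
\item If a point has $N$ interior variables, then the smallest face of $P$ containing it has dimension at least $N-2n$.
\end{enumerate}

The $2n$ equations \eqref{eq:root}--\eqref{eq:flow} are linearly independent, because by~\cite[Proposition~1]{EFKM} a Hamilton cycle, one further arc and all $y$-variables give independent columns. A \emph{basis} $(B,L,U)$ consists of a set $B$ of $2n$ variables with independent columns, and a partition of the other $y$-variables into those fixed at $0$ and those fixed at $u$. The $x$-variables outside $B$ are fixed at $0$. The basis is \emph{feasible} if the resulting solution lies in $P$. By (O1), the arcs in $B$ form a forest in $H$.

A basis turns a set of the inequalities~\eqref{eq:bounds} into equations. Two feasible bases are \emph{adjacent} if these sets differ by exchanging one inequality. This is the adjacency of~\cite{EFKM} when every inequality has its own slack variable. We recall the standard facts that the extreme points of adjacent bases are equal or adjacent, and that every edge of $P$ arises from a pair of adjacent bases.

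\begin{definition}[\cite{EFH}]
An extreme point is \emph{quasi-Hamiltonian} if every walk of length $n$ that always follows an outgoing arc of largest value is a Hamilton cycle. Its feasible bases are then called quasi-Hamiltonian as well.
\end{definition}

\begin{definition}
Let $\Gamma$ be either the graph of feasible bases or the graph of $P$, and call its vertices \emph{states}. The \emph{random walk} stays put with probability $1/2$, and otherwise moves to a uniformly chosen neighbor. We denote by
\begin{itemize}
\item $\rho(G)$ the proportion of states that are quasi-Hamiltonian,
\item $\tmix(G)$ the first time at which, for every starting state, the walk is within total variation distance $1/4$ of its stationary distribution $\mu$, and
\item $\thit(G)$ the maximum, over all starting states, of the expected time to reach a quasi-Hamiltonian state.
\end{itemize}
\end{definition}

All statements below hold for both choices of $\Gamma$, and all constants are independent of $G$ and $\beta$. The only non-elementary tool that we need is the following bound.

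\begin{theorem}[Kalai and Kleitman~\cite{KK}]\label{thm:KK}
The graph formed by the extreme points and bounded edges of a pointed polyhedron of dimension $k\ge1$ with $f$ facets has diameter at most $f^{2+\log_2k}$.
\end{theorem}

\section{General results}\label{sec:general}

In this section we prove upper bounds that hold for all digraphs under consideration.

\begin{theorem}\label{thm:upper}
There is a constant $K$ such that for every Hamiltonian digraph $G$ with $n\ge5$ nodes and $n<|E|\le dn$, and for every $\beta\in[1-n^{-4},1)$, each of $1/\rho(G)$, $\tmix(G)$ and $\thit(G)$ is at most $(Kd)^n$.
\end{theorem}

In Subsection~\ref{sub:thick} we partition the states into classes, one for each cycle cover. In Subsection~\ref{sub:paths} we connect the classes by paths that overlap very little, and in Subsection~\ref{sub:upper} we deduce the theorem.

\subsection{Thick covers and degeneracy}\label{sub:thick}

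The first part of the following lemma is a quantitative form of~\cite[Theorem~3.3(i),(ii)]{KM}. For a cycle cover $\pi$, let $Q_\pi\supseteq P$ be the polyhedron obtained by dropping the constraints $x_a\ge0$ for $a\in\pi$.

\begin{lemma}\label{lem:thick}
For every extreme point $(x,y)$ of $P$ there is a cycle cover $\pi$, called its \emph{thick cover}, such that $|x_a-\chi_\pi(a)|\le n^{-2}$ for all $a\in E$. The extreme points of $P$ with thick cover $\pi$ are precisely the extreme points of $Q_\pi$.
\end{lemma}

\begin{proof}
By (O1), the support of $x$ is a forest in $H$. Delete an edge $a$ from this forest, and let $X$ be the component containing the $w$-end of $a$. Then
\[x_a=\sum_{w_i\in X}\Psi(i)-\sum_{v_i\in X}\Phi(i),\]
so by~\eqref{eq:estimates}, $x_a$ is within $n^{-2}$ of an integer $z_a$. Put $z_a=0$ outside the forest. At each node of $H$, the sum of the incident $z_a$ differs from $1$ by at most $1/n+n^{-3}$, and hence equals $1$. As $z\ge0$, it is the incidence vector of a cycle cover.

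If the thick cover is $\pi$, then $P$ and $Q_\pi$ coincide near $(x,y)$, so the point is extreme in $Q_\pi$. Conversely, let $(x,y)$ be extreme in $Q_\pi$. By (O1), the union of $\pi$ and the support of $x$ is a forest. Rounding as before gives a vector $z$ on this forest with sum $1$ at every node. A vector on a forest is determined by its node sums, so $z=\chi_\pi$. Therefore $x\ge0$, and $(x,y)$ is an extreme point of $P$ with thick cover $\pi$.
\end{proof}

Let $\Gamma_\pi$ be the set of states with thick cover $\pi$. These states are quasi-Hamiltonian if and only if $\pi$ is a Hamilton cycle. The next lemma bounds the degeneracy of $P$. Its proof uses the idea of balancing the flow over a component from~\cite[Theorem~3.2]{KM}.

\begin{lemma}\label{lem:degeneracy}
Every extreme point of $P$ has at least $2n-3$ interior variables.
\end{lemma}

\begin{proof}
Form a graph on the $2n$ nodes of $H$ with the edges $w_iv_j$ for $x_{ij}>0$ and the edges $v_iw_i$ for $0<y_i<u$. It suffices to show that this graph has at most three components. Let $X$ be a component that contains neither $v_1$ nor $w_1$. Its nodes are matched by $k\ge1$ arcs of the thick cover. No positive arc joins $X$ to another component, so the demands of these $k$ arcs add up to zero. By~\eqref{eq:demand},
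\[\delta\sum_{v_j\in X}\Phi(j)=\sum_{w_i\in X}y_i-\sum_{v_j\in X}y_j.\]
The interior $y$-variables cancel on the right, which leaves an integer multiple of $u$. The left side lies in $(0,k\delta]$. Hence $k\delta\ge u$, and $k\ge n-2>n/2$ by~\eqref{eq:estimates}. So there is at most one such component.
\end{proof}

An interior variable belongs to every basis of its extreme point, and there are fewer than $n^2$ variables. Thus an extreme point has at most $n^6$ feasible bases, and by basis exchange any two of them are connected by at most three steps through bases of the same point. This has two consequences. First, a path of length $l$ in the graph of $P$ lifts to a path of length at most $4l+3$ through bases of the same points, with any prescribed bases at its ends. Second, for both choices of $\Gamma$, the maximum degree $\Delta$ of $\Gamma$ satisfies
\[\Delta\le n^{O(1)}.\]

\begin{lemma}\label{lem:class}
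If $|E|\le dn$, then $|\Gamma_\pi|\le(2ed)^n$ for every cycle cover $\pi$. Any two states in $\Gamma_\pi$ are joined within $\Gamma_\pi$ by a path of length $n^{O(\log n)}$.
\end{lemma}

\begin{proof}
A basis with thick cover $\pi$ contains the arcs of $\pi$ and $n$ of the other $|E|-1$ variables, and there are at most $2^n$ choices for $(L,U)$. Hence $|\Gamma_\pi|\le2^n\binom{|E|}n\le(2ed)^n$.

By Lemma~\ref{lem:thick}, a bounded edge of $Q_\pi$ lies in $P$, and is therefore an edge of $P$. The dimension and the number of facets of $Q_\pi$ are $O(n^2)$. The second claim follows from Theorem~\ref{thm:KK}, after lifting the path if the states are bases.
\end{proof}

\subsection{Paths between cycle covers}\label{sub:paths}

We pass from one cycle cover to another by switching alternating cycles one at a time, as in the canonical path arguments for matchings of Jerrum and Sinclair~\cite{JS} and Mihail~\cite{Mi}. The additional feature here is that the small variables of an extreme point can store most of the information about the two ends of the path. Put $\kappa=n^68^n$.

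\begin{lemma}\label{lem:paths}
For every ordered pair $(\pi,\sigma)$ of cycle covers there is a path $\gamma_{\pi\sigma}$ of length at most $n$ in the graph of $P$, from a point with thick cover $\pi$ to a point with thick cover $\sigma$, such that no extreme point lies on $\gamma_{\pi\sigma}$ for more than $\kappa$ pairs.
\end{lemma}

\begin{proof}
Let $C_1,\dots,C_k$ be the disjoint cycles of $H$ that form $\pi\triangle\sigma$. Put $g_j=\chi_{\sigma\cap C_j}-\chi_{\pi\cap C_j}$, and let $W$ be the span of $g_1,\dots,g_k$.

Let $P_0$ be the face of $P$ on which $f(x)=\sum_{a\notin\pi\cup\sigma}x_a$ is minimal. Take any extreme point of $P$, with thick cover $\tau$ say, and add $(1-n^{-2})(\chi_\pi-\chi_\tau)$ to it. The result lies in $P$, its $x$-coordinates add up to at most $n$, and those on $\pi$ are at least $1-n^{-2}$. Hence $f\le1/n$ on $P_0$, and the thick cover of every extreme point of $P_0$ is contained in $\pi\cup\sigma$.

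Project $P_0$ along $W$, and let $F\subseteq P_0$ be the preimage of an extreme point of the image. Then $F$ is a face of $P$. Since $f$ vanishes on $W$, we have $F=P\cap(z+W)$ for any $z\in F$. The vectors $g_j$ have disjoint supports and affect only the constraints $x_a\ge0$. Therefore
\[F=\{z+\lambda_1g_1+\dots+\lambda_kg_k:\ \lambda_j\in I_j\text{ for all }j\}\]
for certain closed intervals $I_j$. Consider a corner of this box. If $\lambda_j$ is the left end of $I_j$, then an arc of $\sigma\cap C_j$ has value zero, so the thick cover agrees with $\pi$ on $C_j$. At the right end it agrees with $\sigma$ on $C_j$. In particular, the two ends differ and $\dim F=k$. We let $\gamma_{\pi\sigma}$ start with all $\lambda_j$ at their left ends, and move them to their right ends one after another.

It remains to count the pairs $(\pi,\sigma)$ for which a given extreme point $(x,y)$ is a corner of $F$. Let $Z$ be the set of arcs $a\in\pi\triangle\sigma$ with $x_a=0$. At the center of $F$, the arcs in $Z$ and all interior variables of $(x,y)$ are interior. So (O2) and Lemma~\ref{lem:degeneracy} give $|Z|\le k+3$. Every $C_j$ meets $Z$. Deleting one arc of $Z$ from each $C_j$ leaves a union of disjoint paths, which consists of a subset of the support of $x$ and at most three other arcs. There are at most $4^nn^6$ such sets. Closing the paths recovers $C_1,\dots,C_k$, and the thick cover of $(x,y)$ then determines $\pi\cap\sigma$. Finally, there are $2^k\le2^n$ ways of dividing the cycles between $\pi$ and $\sigma$.
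\end{proof}

For fixed $\pi$, the $m(G)$ paths $\gamma_{\pi\sigma}$ all start at points with thick cover $\pi$. Together with Lemma~\ref{lem:class}, this shows that for $|E|\le dn$,
\begin{equation}\label{eq:classsize}
m(G)/\kappa\le|\Gamma_\pi|\le(2ed)^n\qquad\text{for every cycle cover }\pi.
\end{equation}

\subsection{The upper bounds}\label{sub:upper}

The paths are converted into eigenvalue estimates in the usual way (see~\cite{DS} and~\cite[Chapters~12 and~13]{LP}).

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $|\Gamma|\ge2$. Let $M=\max_\pi|\Gamma_\pi|\le(2ed)^n$. There are at most $m(G)M$ states, and by~\eqref{eq:classsize} at least $m(G)/\kappa$ of them are quasi-Hamiltonian. Hence $1/\rho(G)\le\kappa M$.

For $s\in\Gamma_\pi$ and $s'\in\Gamma_\sigma$, go from $s$ within $\Gamma_\pi$ to the start of $\gamma_{\pi\sigma}$, follow $\gamma_{\pi\sigma}$ (lifted if necessary), and go within $\Gamma_\sigma$ to $s'$. After erasing loops, this is a path of length at most $l=n^{O(\log n)}$. A given state lies on at most $2M|\Gamma|+\kappa M^2\le3\kappa M|\Gamma|$ of these paths.

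For a function $f$ on the states, let $\mathcal E(f)$ be the sum of $(f(s)-f(s'))^2$ over the edges $ss'$ of $\Gamma$. If $f$ has mean zero under $\mu$, then the Cauchy--Schwarz inequality along the paths gives
\[\sum_s\deg(s)f(s)^2\le\frac{\Delta}{2|\Gamma|}\sum_{s,s'}(f(s)-f(s'))^2\le2\Delta l\kappa M\,\mathcal E(f).\]
Next fix a Hamilton cycle $\sigma$, and connect every state to $\Gamma_\sigma$ by the first two parts of the above route. A given state lies on at most $M+\kappa M$ of these paths. If $f$ vanishes on the quasi-Hamiltonian states, we obtain again
\[\sum_s\deg(s)f(s)^2\le2\Delta l\kappa M\,\mathcal E(f).\]

Put $\Lambda=4\Delta l\kappa M$. The first inequality shows that the eigenvalues of the transition matrix on functions of mean zero lie in $[0,1-1/\Lambda]$. The second shows the same for the submatrix indexed by the states that are not quasi-Hamiltonian. Since $\mu(s)\ge1/(\Delta|\Gamma|)$, both the distance from $\mu$ after $t$ steps and the probability of not having reached a quasi-Hamiltonian state are at most $\sqrt{\Delta|\Gamma|}\,e^{-t/\Lambda}$. Finally, $\log|\Gamma|=O(n\log n)$, so $\tmix(G)$ and $\thit(G)$ are at most $n^{O(\log n)}(16ed)^n$.
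\end{proof}

\section{Three classes of digraphs}\label{sec:examples}

We now show that Theorem~\ref{thm:upper} is sharp. Subsection~\ref{sub:few} deals with the proportion $\rho$, and Subsection~\ref{sub:two} with the mixing and search times. These constructions are informative only for large $d$, and we make no attempt to optimize their constants. In Subsection~\ref{sub:ladder} we give an example with $d=2$.

\subsection{Few quasi-Hamiltonian bases}\label{sub:few}

By~\eqref{eq:classsize}, every cycle cover is the thick cover of many states as soon as $m(G)$ is large. So we only need a digraph with many cycle covers and a single Hamilton cycle.

\begin{theorem}\label{thm:few}
There is a constant $c>0$ with the following property. For all integers $n\ge8$ and $2\le d\le n/\log_2n$, there is a Hamiltonian digraph $G$ on $n$ nodes, with all in- and out-degrees at most $d$, such that $1/\rho(G)\ge(cd)^n$ for every $\beta\in[1-n^{-4},1)$.
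\end{theorem}

\begin{proof}
Let $k=\lfloor n/d\rfloor-2\ge1$. For $1\le i\le k$, let the $i$-th \emph{layer} be a complete digraph on nodes $z_{i,j}$, $j\in\mathbb Z_d$. Arrange the remaining $n-kd\in[2d,3d)$ nodes into directed cycles $D_j$, $j\in\mathbb Z_d$, of length two or three, and choose an arc $(t_j,s_j)$ in $D_j$. Add the arcs
\[(z_{i,j},z_{i+1,j})\quad(i<k),\qquad(z_{k,j},s_j),\qquad(t_j,z_{1,j+1}).\]
All in- and out-degrees are at most $d$. The added arcs and the paths from $s_j$ to $t_j$ in $D_j$ form a Hamilton cycle.

There is no other Hamilton cycle. Any Hamilton cycle must leave every $D_j$, so it uses all $d$ arcs into the first layer. If it enters a layer $d$ times, then it uses no arc inside the layer and all $d$ arcs out of it. Thus it contains all the added arcs, and these determine it.

The cycles $D_j$ together with a spanning cycle in every layer form a cycle cover. Using $(d-1)!\ge(d/(2e))^d$ and $d^d\le2^n$, we get
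\[m(G)\ge((d-1)!)^k\ge d^{\,n-3d}(2e)^{-n}\ge\Bigl(\frac d{16e}\Bigr)^n.\]
By~\eqref{eq:classsize}, there are at least $m(G)^2/\kappa$ states, and at most $(2ed)^n$ of them are quasi-Hamiltonian. The claim follows.
\end{proof}

\begin{remark}
For these digraphs a random start does not help. If the walk starts in a uniformly random state, then at any given time it is in a quasi-Hamiltonian state with probability at most $\Delta^2\rho(G)$.
\end{remark}

\subsection{Digraphs with two cycle covers}\label{sub:two}

In the previous example the obstacle is the abundance of cycle covers. The next theorem shows that the polytope can be just as difficult to search when there is only one wrong cycle cover, and when that cover accounts for almost none of the states.

\begin{theorem}\label{thm:two}
There are constants $c>0$ and $d_0$ with the following property. For all integers $n$ and $d$ with $d_0\le d\le n/\log_2n$, there is a Hamiltonian digraph $G$ with $n$ nodes, at most $dn$ arcs and exactly two cycle covers, such that for every $\beta\in[1-n^{-4},1)$,
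\[\rho(G)\ge1-2^{-n},\qquad\tmix(G)\ge(cd)^n,\qquad\thit(G)\ge(cd)^n.\]
\end{theorem}

We will attach a small number of hubs to a long alternating cycle. At an extreme point, almost every thick arc on the cycle can be joined to a hub of its own choice. In order to switch the cycle, the walk has to give up almost all of these connections at the same time. The first lemma explains why.

\begin{lemma}\label{lem:bottleneck}
Suppose that $G$ has exactly two cycle covers, a Hamilton cycle $\sigma$ and a non-Hamiltonian cover $\tau$, and let $C$ be the cycle $\sigma\triangle\tau$ of $H$. Let $\partial\Gamma_\tau$ be the set of states in $\Gamma_\tau$ with a neighbor in $\Gamma_\sigma$.
\begin{enumerate}[(i)]
\item An edge of $P$ whose ends have different thick covers is parallel to $\chi_\sigma-\chi_\tau$, and $C$ is the only cycle of $H$ in the support of its midpoint.
\item We have $\thit(G)\ge|\Gamma_\tau|/(4\Delta|\partial\Gamma_\tau|)$. If $\mu(\Gamma_\tau)\le1/2$, then the same bound holds for $\tmix(G)$.
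\end{enumerate}
\end{lemma}

\begin{proof}
The midpoint of the edge is positive on $C$. By (O1), every cycle in its support gives a line segment in $P$ with the midpoint in its relative interior. This segment must lie in the edge, which proves~(i).

Part (ii) is the standard bottleneck argument. Start the walk from $\mu$ conditioned on $\Gamma_\tau$. At any time, the probability of being in $\partial\Gamma_\tau$ is at most
\[\frac{\mu(\partial\Gamma_\tau)}{\mu(\Gamma_\tau)}\le\varphi:=\frac{\Delta|\partial\Gamma_\tau|}{|\Gamma_\tau|}.\]
So the walk leaves $\Gamma_\tau$ within $t$ steps with probability at most $t\varphi$. Taking $t=\lfloor1/(2\varphi)\rfloor$ shows that the expected exit time is at least $1/(4\varphi)$. For $t<1/(4\varphi)$ the walk is in $\Gamma_\tau$ with probability greater than $3/4$, which gives the bound on $\tmix(G)$.
\end{proof}

We now describe the digraph. Put $h=d-5$ and $q=\lceil12n/\log_2h\rceil$, and choose $p\in\{2h+2q+4,\,2h+2q+5\}$ such that $\ell=n-p$ is even. We take $d_0$ so large that $p+2q\le n/4$. Note that
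\begin{equation}\label{eq:parameters}
h^h\le2^n,\qquad 2^{12n}\le h^q\le h\,2^{12n}.
\end{equation}
Let $r=2h+2$, and define
\begin{align*}
A&=\{2,\dots,h+1\},&D&=\{h+2,\dots,2h+1\},\\
S&=\{p-2q,\dots,p-4,p-2\},&R&=\{r+1,\dots,p-1\}\setminus S,\\
I&=\{p,\dots,n-1\},&T&=\{p,p+2,\dots,p+2q-2\}\subseteq I.
\end{align*}
The elements of $A\cup D$ are the \emph{hubs}. We start with the Hamilton cycle $\sigma$ formed by the arcs $e_i=(i,i+1)$, with indices modulo $n$. The \emph{link} $i\Rightarrow j$ is the arc $(i,j+1)$ from the tail of $e_i$ to the head of $e_j$, and $X\Rightarrow X'$ stands for all links from elements of $X$ to elements of $X'$. The digraph $G$ consists of $\sigma$ and the following links:
\begin{enumerate}[(a)]
\item $p\Rightarrow p+1\Rightarrow\dots\Rightarrow n-1\Rightarrow p$;
\item $A\Rightarrow I\setminus T$ and $T\Rightarrow D$, which we call \emph{spokes};
\item $S\cup\{n\}\Rightarrow1$, \quad $1\Rightarrow A\cup I\cup D\cup\{r\}$, \quad $I\cup D\Rightarrow r$, \quad and $r\Rightarrow R$.
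\end{enumerate}
No link has the form $i\Rightarrow i$ or $i\Rightarrow i-1$, so there are no parallel arcs or loops. There are $h\ell\le hn$ spokes and at most $5n$ other arcs, hence $|E|\le dn$.

The cycles of $H$ that alternate with respect to $\sigma$ correspond to the directed cycles of links. All links in (b) and (c) go forward in the order
\[S\cup\{n\},\quad\{1\},\quad A,\quad I,\quad D,\quad\{r\},\quad R,\]
so (a) is the only such cycle. Thus $G$ has exactly one further cycle cover $\tau$. It replaces the arcs $e_i$, $i\in I$, by the arcs $(i,i+2)$, $p\le i\le n-2$, and $(n-1,p+1)$. Since $\ell$ is even, $\tau$ has a cycle on the nodes $p+1,p+3,\dots,n-1$, so it is not Hamiltonian. As before, we write $C=\sigma\triangle\tau$.

\begin{lemma}\label{lem:many}
$|\Gamma_\sigma|\ge h^\ell$ and $|\Gamma_\tau|\ge h^{\ell-q-1}$.
\end{lemma}

\begin{proof}
We construct that many pairwise disjoint nonempty faces of $P$, all with the same vector $y$. Put $y_i=u$ for $i\in S\cup T$, and $y_i=0$ for all other $i<p+2q$. Choose $y_{p+2q}\le\dots\le y_n$ in $[0,u]$, with at most one value outside $\{0,u\}$, such that~\eqref{eq:sum} holds. This is possible because $2q\le\theta\le n/2$ and $p+2q\le n/4$. As~\eqref{eq:sum} holds on $P$, prescribing this $y$ amounts to fixing variables at their bounds, so it defines a face.

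The demands have the following properties, by~\eqref{eq:root} and~\eqref{eq:demand}.
\begin{itemize}
\item We have $b(e_n)\le0$, $b(e_i)<0$ for $i\in S\cup T$, and $b(e_i)>0$ for all other $i\ne1$.
\item For the $q+1$ indices $i\in R$ with $i+1\in S\cup\{p\}$, we have $b(e_i)>u$.
\item All arcs in $\tau\cap C$ have positive demand, except possibly $(p+2q-2,p+2q)$ and $(n-1,p+1)$.
\item All arcs in $C$ have demand greater than $-u$.
\end{itemize}

Fix $\pi\in\{\sigma,\tau\}$. We regard the arcs of $\pi$ as the nodes of a network, in which an arc $(i,j)\notin\pi$ leads from the arc of $\pi$ with tail $i$ to the arc of $\pi$ with head $j$. Suppose that we have a nonnegative acyclic flow in this network with net inflow $b(a)$ at every $a\in\pi$. All demands have absolute value at most $n^{-3}$, so at most $n^{-2}$ units leave any $a$. For $a=(i,j)\in\pi$, let $x_a$ be $\Psi(i)$ minus the flow leaving $a$. This value is positive, and together with the flow on the other arcs we obtain a point $(x,y)\in P$.

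For each $a\in\pi\cap C$ select one link $s(a)$. If $b(a)>0$, it has to lead to $a$ from some $e_j$ with $j\in A\cup\{1\}$. Otherwise it has to lead from $a$ to some $e_j$ with $j\in D\cup\{r\}$. By (c), a selection is always possible. We route the flow as follows, using only the selected links and those links in (c) that do not meet $C$.
\begin{enumerate}
\item If $a\in\pi\cap C$ has $b(a)>0$, send $b(a)$ from $e_1$ to $a$ through $s(a)$. Otherwise send $-b(a)$ from $a$ to $e_r$ through $s(a)$.
\item For $i\in S\cup\{n\}$, send $-b(e_i)$ from $e_i$ to $e_1$.
\item For $i\in A\cup D$, send $b(e_i)$ from $e_1$ to $e_i$. For $i\in R$, send $b(e_i)$ from $e_r$ to $e_i$.
\end{enumerate}
So far, $e_r$ has received at most $\max\{q,2\}u$ and has sent more than $(q+1)u$. Hence a positive flow on the link $1\Rightarrow r$ meets its demand. The demand of $e_1$ is then met as well, because the demands add up to zero.

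Now consider the face of $P$ defined by our vector $y$ and by setting to zero every arc that meets $C$ in $H$ and is neither in $\pi$ nor selected. We have shown that this face is nonempty. Its extreme points have thick cover $\pi$, since they vanish on $C\setminus\pi$. Throughout the face, the value of $s(a)$ is $|b(a)|$. So two selections that differ at an arc with nonzero demand give disjoint faces.

For $\pi=\sigma$, each of the $\ell$ arcs in $\sigma\cap C$ has nonzero demand and at least $h$ choices. For $\pi=\tau$, there are $\ell-q$ arcs in $\tau\cap C$ whose heads receive spokes from all of $A$. The arc $(n-1,p+1)$ is not among them, so at least $\ell-q-1$ of them have positive demand, and therefore at least $h$ choices.
\end{proof}

\begin{lemma}\label{lem:fewstates}
$|\Gamma_\tau|\le300^nh^{2h+\ell-q}$ and $|\partial\Gamma_\tau|\le300^nh^{2h+3}$.
\end{lemma}

\begin{proof}
A basis is determined by its spokes, its other arcs, and one of three possibilities for each $y$-variable. So the number of bases with at most $N$ spokes is at most
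\[2^{5n}\,3^n\sum_{j\le N}\frac{(hn)^j}{j!}\le(96e)^nh^N\le300^nh^N.\]

The $q$ arcs of $\tau$ with heads $i+1$, $i\in T$, have the tails $n-1$ and $p+1,p+3,\dots,p+2q-3$. These tails are not in $T$, so no spoke meets these arcs in $H$. Hence the spokes meet at most $2h+\ell-q$ arcs of $\tau$. The arcs of a basis with thick cover $\tau$ form a forest containing $\tau$, and it remains a forest when $\tau$ is contracted. The basis therefore has at most $2h+\ell-q$ spokes, which gives the first bound.

The extreme point of a state in $\partial\Gamma_\tau$ is an end of an edge as in Lemma~\ref{lem:bottleneck}(i). At the midpoint of this edge, every hub has at most one positive spoke, since two such spokes and a path in $C$ would form a second cycle. Thus the extreme point has at most $2h$ positive spokes. By Lemma~\ref{lem:degeneracy}, each of its bases has at most $2h+3$ spokes, which gives the second bound.
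\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Lemmas~\ref{lem:many} and~\ref{lem:fewstates} and~\eqref{eq:parameters} give
\[\frac{|\Gamma_\tau|}{|\Gamma_\sigma|}\le300^nh^{2h-q}\le\Bigl(\frac{1200}{4096}\Bigr)^n\le2^{-n}.\]
Hence $\rho(G)\ge1-2^{-n}$, and $\mu(\Gamma_\tau)\le\Delta2^{-n}\le1/2$ if $d_0$ is large enough. Using $\ell\ge n-2h-2q-5$, we also get
\[\frac{|\Gamma_\tau|}{|\partial\Gamma_\tau|}\ge\frac{h^{n-4h-3q-9}}{300^n}\ge\frac{h^{n-12}}{(300\cdot2^{40})^n}.\]
Since $d/2\le h\le n$ and $\Delta\le n^{O(1)}$, the theorem follows from Lemma~\ref{lem:bottleneck}(ii).
\end{proof}

\subsection{Digraphs of degree two}\label{sub:ladder}

Let $n=2k$ with $k\ge4$ even. The \emph{directed M\"obius ladder} $G_n$ is the union of the Hamilton cycle $\sigma=\{(i,i+1):i\in V\}$ and the cycle cover $\tau=\{(i,i+k):i\in V\}$, with indices modulo $n$. Since $k-1$ and $n$ are coprime, $H$ is a single cycle. So $\sigma$ and $\tau$ are the only cycle covers, and $\tau$ consists of $k$ cycles of length two.

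\begin{theorem}\label{thm:ladder}
For $n$ divisible by $4$ and $\beta\in[1-n^{-4},1)$, we have $\thit(G_n)\ge(3/2)^{n/2-O(\sqrt n)}$.
\end{theorem}

\begin{proof}
Consider an edge of $P$ as in Lemma~\ref{lem:bottleneck}(i). The vector $y$ is constant on it, and all $2n$ arcs are positive at its midpoint. By (O2), at most one $y$-variable is interior, so by~\eqref{eq:sum} there are at most $n2^n$ possibilities for $y$. As $H$ is a cycle, $y$ determines $x$ up to a multiple of $\chi_\sigma-\chi_\tau$, and hence determines the edge. Therefore $|\partial\Gamma_\tau|\le n^74^k$. By Lemma~\ref{lem:bottleneck}(ii), it suffices to show that for large $k$,
\begin{equation}\label{eq:ladder}
|\Gamma_\tau|\ge\tfrac34\,6^{k-s},\qquad\text{where }s=\lceil3\sqrt k\,\rceil.
\end{equation}

For $1\le i\le k$ put $i'=i+k$, and let $\xi_i$ and $\xi'_i$ be the values on the arcs of $\sigma$ entering $i$ and $i'$. With $\xi_{k+1}=\xi_1'$ and $\xi'_{k+1}=\xi_1$, the values on $\tau$ are $x_{ii'}=\Psi(i)-\xi_{i+1}$ and $x_{i'i}=\Psi(i')-\xi'_{i+1}$. Eliminating them from \eqref{eq:root}--\eqref{eq:flow} leaves the $n$ equations
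\begin{equation}\label{eq:recursion}
\xi'_i=\xi_{i+1}+b(i,i'),\qquad\xi_i=\xi'_{i+1}+b(i',i)\qquad(1\le i\le k),
\end{equation}
whose sum is equivalent to~\eqref{eq:sum}.

We set $\xi_{k+1}=\xi'_{k+1}=0$, and choose $(y_i,y_{i'})\in[0,u]^2$ for $i=k,k-1,\dots,2$ in turn, keeping the values $\xi_i,\xi_i'$ given by~\eqref{eq:recursion} nonnegative. By~\eqref{eq:demand}, $b(i,i')+b(i',i)\le2\delta$, so
\begin{equation}\label{eq:small}
\xi_i+\xi'_i\le2(k+1-i)\delta\qquad(2\le i\le k+1).
\end{equation}
In step $i$, the conditions $\xi_i',\xi_i\ge0$ read
\[y_i\le\alpha+y_{i'}/\beta,\qquad y_{i'}\le\alpha'+y_i/\beta,\]
where $\alpha=\xi_{i+1}+\delta\beta^{n-2}$ and $\alpha'=\xi'_{i+1}+\delta\beta^{n-2}$. By~\eqref{eq:small}, we have $0<\alpha,\alpha'\le(n-3)\delta<u$. So the admissible pairs form a hexagon with the corners
\[(0,0),\quad(\alpha,0),\quad(u,\beta(u-\alpha)),\quad(u,u),\quad(\beta(u-\alpha'),u),\quad(0,\alpha').\]

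For $i=k,\dots,s+1$ choose a corner uniformly at random, and put $Y=\sum_{i=s+1}^k(y_i+y_{i'})$. Given the earlier choices, $(y_i+y_{i'})/u$ lies in $[0,2]$ and has mean in $[1-\delta,1]$. Subtracting these conditional means from $Y/u$ gives a martingale with variance at most $k$. By Chebyshev's inequality, at least three quarters of the $6^{k-s}$ sequences of corners satisfy
\begin{equation}\label{eq:window}
|Y/u-(k-s)|\le2\sqrt k+k\delta\le s-3.
\end{equation}

We extend each such sequence to a point of $P$. For $2\le i\le s$ take $y_i=y_{i'}=\eta\in[0,u]$, which lies in the hexagon. For $i=1$, the equations~\eqref{eq:recursion} become
\[\beta\xi_2=u-y_{1'},\qquad y_{1'}=\xi'_2.\]
We define $y_{1'}$ by the second equation, so that $0\le y_{1'}\le2u$ by~\eqref{eq:small}. The sum of all $y$-variables is $Y+2(s-1)\eta+y_{1'}$, which is continuous in $\eta$. By~\eqref{eq:window}, it is at most $(k-1)u$ for $\eta=0$ and at least $ku$ for $\eta=u$. So by~\eqref{eq:estimates} we can choose $\eta$ such that~\eqref{eq:sum} holds. Then the one remaining equation $\beta\xi_2=u-y_{1'}$ holds too, and it implies $y_{1'}\le u$. The values on $\tau$ are positive by~\eqref{eq:small}, so we have a point of $P$.

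For a sequence satisfying~\eqref{eq:window}, the equations $\xi_{k+1}=\xi'_{k+1}=0$ and the two inequalities that are tight at each chosen corner therefore define a nonempty face of $P$. These equations determine $(y_i,y_{i'})$ successively for $i=k,\dots,s+1$, so different sequences give disjoint faces. An arc of $\sigma$ vanishes on each face, so its extreme points have thick cover $\tau$. This proves~\eqref{eq:ladder}.
\end{proof}

\section{Summary and conclusion}

The structure theory in~\cite{KM} is valid for every digraph. We have determined what a theory of this generality can deliver for the random walk on $\wh(G)$ when $1-n^{-4}\le\beta<1$.
\begin{enumerate}
\item For $d_0\le d\le n/\log_2n$, the largest value of each of $1/\rho$, $\tmix$ and $\thit$ over Hamiltonian digraphs with $n<|E|\le dn$ lies between $(cd)^n$ and $(Kd)^n$. Without an upper bound on the number of arcs, it is $n^{(1+o(1))n}$.
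\item A lower bound on the proportion of quasi-Hamiltonian bases does not by itself make the search efficient. The worst case for $\tmix$ and $\thit$ occurs, up to the constant in the base, with $\rho\ge1-2^{-n}$.
\item The search time can be exponential for a vertex-transitive digraph with in- and out-degree two.
\end{enumerate}
In particular, the conjecture from~\cite{EFKM} does not extend from random digraphs to all Hamiltonian digraphs, even to those with degrees bounded by a large constant. The lower bounds in Theorems~\ref{thm:two} and~\ref{thm:ladder} concern the uniform choice of a neighbor from an unfavorable start, and they do not address walks that are guided by an objective function.

\end{document}
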